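# Smooth Robust Learning without Convexity: Dimension-Free KKT Points from Many Examples, at an Unavoidable Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle-point methods for robust learning keep one perturbation per example and evolve it together with the model, aiming at a KKT point. We determine the exponential order of the cost of this task when the loss is neither convex in the model nor concave in the perturbation. Let the losses be nonnegative and $L$-smooth, the initial robust loss at most $\Delta$, and the budget set convex with Euclidean radius at most $r$. Put $\kappa=\min\{L\Delta,L^2r^2\}/\epsilon^2$, and suppose that $\kappa$ exceeds an absolute constant.

With at least a constant multiple of $\kappa$ examples, a deterministic algorithm finds an $\epsilon$-KKT point using $2^{O(\kappa)}\,\tilde O(L\Delta/\epsilon^2)$ full-batch evaluations of losses and gradients. This bound depends on neither the model dimension nor the input dimension. Conversely, for Euclidean budgets and any number $N$ of examples, every randomized black-box algorithm needs $2^{\Omega(\kappa)}$ rounds of evaluations in the worst case, already in dimension $O(\kappa^3+\kappa\log N)$.

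## 1. Introduction

Adversarial training is a standard defense against small input perturbations, and its main drawback is its cost. The usual method runs an iterative attack before every model update [2]. Esfandiari et al. [1] proposed a stochastic saddle-point dynamical system (SSDS) that stores a perturbation for each example and updates it along with the model. They analyze convergence to a Karush–Kuhn–Tucker (KKT) point for convex-concave losses. Since deep networks do not satisfy this assumption, they leave its relaxation to future work.

In this paper, we ask what any algorithm can achieve once convexity and concavity are both removed. Against a single adversary, an exponential query lower bound is known [13]. Robust learning has more structure: there are $N$ separate adversaries, each controlling a $1/N$ share of the objective. One may hope that averaging over them makes the problem easier.

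We show that it does help, and we determine by how much. With enough examples, the cost can be made independent of both dimensions. However, no number of examples removes an exponential dependence on

$$\kappa=\min\{L\Delta,\;L^2r^2\}/\epsilon^2 .$$

**Contributions:** For nonnegative $L$-smooth losses and $\kappa$ above an absolute constant, we prove the following.

(i) If $N\ge C\kappa$, a recursive descent-ascent algorithm finds an $\epsilon$-KKT point in $2^{O(\kappa)}\tilde O(L\Delta/\epsilon^2)$ rounds, for any convex budget set of radius at most $r$. Its output is one model and one perturbation per example.

(ii) Given access to any prescribed attack, the algorithm also ensures that this attack exceeds the loss of the stored perturbations by at most $\epsilon r$.

(iii) For Euclidean budgets, every $N$, and dimension at least $C(\kappa^3+\kappa\log N)$, any randomized black-box method needs $2^{\Omega(\kappa)}$ rounds, even with derivatives of all orders.

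For example, when $L=\Delta=r=1$ and $N\ge C/\epsilon^2$, the dimension-free complexity is $2^{\Theta(1/\epsilon^2)}$ rounds. Ordinary training needs only $O(1/\epsilon^2)$.

## 2. Related Work

We discuss (1) adversarial training and (2) min-max optimization.

**Adversarial Training:** Multi-step training [2] and its cheaper coupled variants [1, 3] are widely used. Polynomial guarantees rest on additional structure, such as a concave or strongly concave inner problem [4, 5], a Polyak–Łojasiewicz condition [6], or a global maximization oracle [7]. Ostrovskii et al. [8] find stationary points of the max-function when the maximization domain is small. Under gradient smoothness alone, their regime is $r=O(\epsilon/L)$, so that $\kappa=O(1)$.

**Min-Max Optimization:** Mangoubi and Vishnoi [9] and Keswani et al. [10] give efficient algorithms for equilibria against a greedy maximizer. Those equilibria need not satisfy the KKT conditions. For KKT points, hardness was proved under coupled constraints in [11] and under product constraints in [12].

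The closest result is due to Bernasconi et al. [13]. For a single adversary on $[0,1]^d$, they show that $2^{d^{\Omega(1)}}$ queries are needed at inverse-polynomial accuracy. Our lower bound, in Euclidean geometry, is uniform in $N$ and has an exponent that our algorithm matches for $N\ge C\kappa$. It uses no reduction from Brouwer's problem.

Several of our tools are standard. Proximal anchoring comes from weakly convex optimization [14]. Rounding a mixture one summand at a time is in the tradition of the Shapley–Folkman lemma [15, 16]. Hiding a chain of coordinates in random directions follows [17, 18]. What we add is the recursion of Section 4 and the tree construction of Section 5.

## 3. Problem Formulation

Let $\ell_i(w,u)$ be the loss of the model $w\in\mathbb R^d$ on example $i$ under the perturbation $u\in\mathbb R^m$. The robust learning problem is

$$\min_w\ \frac1N\sum_{i=1}^N\max_{u^i\in U}\ell_i(w,u^i).$$

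We call $\mathbf u=(u^1,\dots,u^N)\in U^N$ a *table*, and write $f(w,\mathbf u)=\frac1N\sum_i\ell_i(w,u^i)$. All norms are Euclidean.

**Assumption 1.** The known set $U$ is closed and convex, contains $0$, and lies in the ball of radius $r$ about $0$. Each $\ell_i$ is nonnegative on $\mathbb R^d\times U$, and its gradient is $L$-Lipschitz jointly in $(w,u)$. Every table satisfies $f(0,\mathbf u)\le\Delta$.

**Definition 1.** Let $\mathcal N_U(u)$ be the normal cone of $U$ at $u$. A pair $(w,\mathbf u)$ is an *$\epsilon$-KKT point* if

$$\|\nabla_wf(w,\mathbf u)\|\le\epsilon,\qquad \frac1N\sum_{i=1}^N\operatorname{dist}\big(\nabla_u\ell_i(w,u^i),\mathcal N_U(u^i)\big)^2\le\epsilon^2 .$$

**Remark 1.** Suppose that $U=\{h\le0\}$ with $h$ convex and $h(0)<0$. Then $\mathcal N_U(u)$ consists of the vectors $vg$ with $g\in\partial h(u)$, $v\ge0$ and $vh(u)=0$. For $\epsilon=0$, we therefore recover the stationarity and complementarity conditions of the Lagrangian in [1]. Its outer multiplier equals one, by stationarity in the epigraph variable.

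A *query* $(i,w,u)$ returns $\ell_i(w,u)$ and $\nabla\ell_i(w,u)$. A *round* consists of at most $N$ simultaneous queries, so a full-batch or mini-batch gradient takes one round. We set

$$T_0=L\Delta/\epsilon^2,\qquad \kappa=\min\{T_0,\,(Lr/\epsilon)^2\}.$$

Without an adversary, the optimal number of gradient evaluations is $\Theta(T_0)$ [18]. We assume $\kappa\ge1$, which can always be arranged by increasing $r$ and $\Delta$.

## 4. Recursive Saddle-Point Algorithm

### 4.1 Algorithm Formulation

Replacing $\ell_i(w,u)$ by $(L/\epsilon^2)\ell_i(\epsilon w/L,\epsilon u/L)$ reduces the problem to $L=\epsilon=1$. In these units, $T_0=\Delta$ and $\kappa=\min\{\Delta,r^2\}$.

Give tables the inner product $\frac1N\sum_i\langle u^i,u'^i\rangle$. Then $\nabla_{\mathbf u}f=(\nabla_u\ell_i)_i$, and $f$ is jointly $1$-smooth by Jensen's inequality. For an *anchor* $z\in\mathbb R^d$, define

$$H_{z,\mathbf u}(w)=f(w,\mathbf u)+\|w-z\|^2,\qquad V(z,\mathbf u)=\min_wH_{z,\mathbf u}(w).$$

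The function $H_{z,\mathbf u}$ is $1$-strongly convex and $3$-smooth, and $0\le V(z,\mathbf u)\le f(z,\mathbf u)$. The value $V$ measures the strength of a table after the model has responded to it locally.

Fix $\xi=\eta=10^{-3}$. The algorithm uses three operations.

- **Descend$(H)$** runs gradient descent from the anchor until $\|\nabla H(w)\|\le\xi$. The result $w$ is within $\xi$ of the minimizer, and $H(w)\le\min H+\xi^2/2$.
- **Step$(z,\mathbf u)$** returns $w=\mathrm{Descend}(H_{z,\mathbf u})$ and the projected ascent step $\mathbf u^+=\Pi_{U^N}(\mathbf u+\nabla_{\mathbf u}f(w,\mathbf u))$.
- **Splice$(z,\mathbf u,\mathbf u',\theta)$** selects either $u^i$ or $u'^i$ for each example, so as to imitate the mixture with weights $1-\theta$ and $\theta$. Lemma 2 specifies the selection.

Let $\mathbf b(z)$ be the table returned by $\mathrm{Step}(z,\mathbf 0)$. Let $B(z)$ be the value of $H_{z,\mathbf b(z)}$ at the point returned by Descend. Finally, let $\mathcal A:\mathbb R^d\to U^N$ be any attack. If none is prescribed, take $\mathcal A\equiv\mathbf 0$.

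**Algorithm 1.** Set $z_0=0$ and $K=\lceil4\kappa/\eta\rceil$. Call $\mathrm{Raise}(z_0,K)$, where $\mathrm{Raise}(z,k)$ is the following procedure.

1. If $k=0$: when $r^2\le\Delta$ and $B(z)<B(z_0)-1$, discard the whole recursion and start again with $z_0=z$. Otherwise return $\mathbf b(z)$.
2. Set $\mathbf u=\mathrm{Raise}(z,k-1)$ and $(w,\mathbf u^+)=\mathrm{Step}(z,\mathbf u)$.
3. If $\|\mathbf u^+-\mathbf u\|>1/4$, return $\mathbf u^+$.
4. If $\|w-z\|>1/4$, set $z'=z+\frac{w-z}{4\|w-z\|}$ and return $\mathrm{Splice}(z,\mathbf u,\mathrm{Raise}(z',k-1),\frac18)$.
5. If $f(w,\mathcal A(w))>f(w,\mathbf u)+r$, return $\mathrm{Splice}(z,\mathbf u,\mathcal A(w),\frac1{5r})$.
6. Halt the algorithm and output $(w,\mathbf u^+)$.

### 4.2 Convergence

We state the result in the original units.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, with $\kappa\ge1$ and $N\ge C\kappa$. Then Algorithm 1 halts after at most*

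$$2^{C\kappa}\,T_0\log(2T_0)$$

*rounds and calls to $\mathcal A$. Its output $(\hat w,\hat{\mathbf u})$ is an $\epsilon$-KKT point, and*

$$f(\hat w,\mathcal A(\hat w))\le f(\hat w,\hat{\mathbf u})+\epsilon r .$$

*Proof.* See Section S.1 of the supplementary material. ∎

The idea is that each call either finds a KKT point or returns a stronger table. If the model can escape from a table by moving in some direction, the algorithm constructs an equally strong table for a point in that direction. A mixture of the two tables then reaches the next level of strength. With many examples, a single table can imitate this mixture. Strength is bounded, so the outermost call cannot return.

**Remark 2.** For concave losses, an $\epsilon$-KKT point has the property that no attack gains more than $2\epsilon r$. Theorem 1 gives a bound of the same order against the prescribed attack, without concavity. It is not a certificate against all attacks.

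## 5. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $N\ge1$ and $d,m\ge C(\kappa^3+\kappa\log N)$. Let $U$ be the Euclidean ball of radius $\min\{r,\sqrt{\Delta/L}\}$. For every randomized algorithm using at most $2^{c\kappa}$ rounds, there are $C^\infty$ losses satisfying Assumption 1 on which it outputs an $\epsilon$-KKT point with probability at most $1/4$. This remains true if queries return derivatives of all orders.*

*Proof.* See Section S.2 of the supplementary material. ∎

The hard loss hides a binary tree of depth $\Theta(\kappa)$. Perturbations mark subtrees as finished, and the model activates a path through subtrees that are not marked by a majority. An active leaf forces almost every perturbation to mark it. Consequently, at a KKT point, a majority must mark the root. The direction needed to do so is revealed only after a complete depth-first traversal.

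Theorem 2 applies in particular to SSDS, stochastic gradient descent-ascent and multi-step adversarial training, with any step sizes. Combining the two theorems gives the following.

**Corollary 3.** *Let $\kappa\ge C$ and $N\ge C\kappa$. Let $T^\star$ be the least number of rounds that suffices to find an $\epsilon$-KKT point with probability $1/2$ under Assumption 1, in all dimensions. Then*

$$2^{c\kappa}\le T^\star\le2^{C\kappa}\,T_0\log(2T_0).$$

*Hence $T^\star=2^{\Theta(\kappa)}$ when $\kappa\ge\log T_0$. As $T_0\to\infty$, $T^\star$ is polynomial in $T_0$ if and only if $r=O\big((\epsilon/L)\sqrt{\log T_0}\big)$.*

## 6. Conclusion

For smooth nonnegative losses and $N\ge C\kappa$, the KKT points sought by saddle-point training can be approximated without convexity, concavity or dependence on dimension. The worst-case cost is exponential in $\kappa$, however many examples there are.

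The constants in Algorithm 1 are large, and we do not propose it as a practical method. The lower bound concerns black-box losses with Euclidean budgets, so it leaves room for faster methods that exploit a particular architecture. We have not proved that the condition $N\ge C\kappa$ is necessary.

## Supplementary Material

### S.1 Convergence Proof

We work in the units $L=\epsilon=1$, so that $r,\Delta\ge1$.

**Lemma 1 (one step).** *Let $(w,\mathbf u^+)=\mathrm{Step}(z,\mathbf u)$ and $D=\|\mathbf u^+-\mathbf u\|$.*

*(a) $V(z,\mathbf u^+)\ge V(z,\mathbf u)+D^2/2-\xi D$, and $f(w,\mathbf u^+)\ge f(w,\mathbf u)$.*

*(b) If $D\le1/4$ and $\|w-z\|\le1/4$, then $(w,\mathbf u^+)$ is a $1$-KKT point.*

*(c) Every table $\mathbf u'$ satisfies $V(z,\mathbf u')\le V(z,\mathbf b(z))+r^2+2\xi r$.*

*Proof.* Let $p$ minimize $H_{z,\mathbf u}$, and put $g=\nabla_{\mathbf u}f(p,\mathbf u)$. We first show that

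$$\big|V(z,\mathbf u')-V(z,\mathbf u)-\langle g,\mathbf u'-\mathbf u\rangle\big|\le\tfrac12\|\mathbf u'-\mathbf u\|^2. \tag{1}$$

The upper bound on $V(z,\mathbf u')$ follows by evaluating $H_{z,\mathbf u'}$ at $p$. For the lower bound, joint smoothness and $\nabla H_{z,\mathbf u}(p)=0$ give, for every $q$,

$$H_{z,\mathbf u'}(q)\ge V(z,\mathbf u)+\tfrac12\|q-p\|^2+\langle g,\mathbf u'-\mathbf u\rangle-\tfrac12\|\mathbf u'-\mathbf u\|^2 .$$

Now put $\hat g=\nabla_{\mathbf u}f(w,\mathbf u)$, so that $\|\hat g-g\|\le\xi$.

(a) The projection satisfies $\langle\hat g,\mathbf u^+-\mathbf u\rangle\ge D^2$. Apply (1) for the first claim and smoothness of $f$ for the second.

(b) We have $\|\nabla_wf(w,\mathbf u^+)\|\le\xi+2\|w-z\|+D<1$. The vector $\hat g-(\mathbf u^+-\mathbf u)$ is normal to $U^N$ at $\mathbf u^+$, and it is within $2D<1$ of $\nabla_{\mathbf u}f(w,\mathbf u^+)$.

(c) Take $\mathbf u=\mathbf 0$. The table $\mathbf b(z)$ maximizes $\langle\hat g,\cdot\rangle-\frac12\|\cdot\|^2$ on $U^N$. By (1),

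$$V(z,\mathbf b(z))-V(z,\mathbf 0)\ge\langle g,\mathbf u'\rangle-r^2/2-2\xi r .$$

Also by (1), $V(z,\mathbf u')-V(z,\mathbf 0)\le\langle g,\mathbf u'\rangle+r^2/2$. Subtracting gives the claim. ∎

For tables $\mathbf u,\mathbf u'$ and $\theta\in[0,1]$, write

$$\bar H=(1-\theta)H_{z,\mathbf u}+\theta H_{z,\mathbf u'},\qquad\bar V=\min\bar H .$$

**Lemma 2 (splicing).** *With one call to Descend and two further rounds, one can deterministically choose $\tilde u^i\in\{u^i,u'^i\}$ so that*

$$V(z,\tilde{\mathbf u})\ge\bar V-\frac{\min\{r^2,\bar V\}}N-\frac{\xi^2}2 .$$

*Proof.* Let $q=\mathrm{Descend}(\bar H)$, $g_i=\nabla_w\ell_i(q,u^i)$ and $g_i'=\nabla_w\ell_i(q,u'^i)$. For every selection, strong convexity gives

$$V(z,\tilde{\mathbf u})\ge Z:=H_{z,\tilde{\mathbf u}}(q)-\tfrac12\|\nabla H_{z,\tilde{\mathbf u}}(q)\|^2 .$$

Choose $\tilde u^i=u'^i$ independently with probability $\theta$. Then

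$$\mathbb EZ=\bar H(q)-\tfrac12\|\nabla\bar H(q)\|^2-\Sigma,\qquad \Sigma=\frac{\theta(1-\theta)}{2N^2}\sum_i\|g_i-g_i'\|^2 .$$

Since $\|g_i-g_i'\|\le2r$, we have $\Sigma\le r^2/N$.

A nonnegative $1$-smooth function on $\mathbb R^d$ has squared gradient norm at most twice its value. Together with

$$\theta(1-\theta)\|g_i-g_i'\|^2\le(1-\theta)\|g_i\|^2+\theta\|g_i'\|^2,$$

this gives $\Sigma\le\bar H(q)/N$.

The map $t\mapsto t-\min\{r^2,t\}/N$ is nondecreasing and $\bar H(q)\ge\bar V$. Hence $\mathbb EZ$ is at least the claimed bound. Fix the choices one at a time without decreasing the conditional expectation of $Z$. These expectations are explicit functions of the values and gradients at $q$. ∎

**Lemma 3 (gain from mixing).** *Let $V(z,\mathbf u)\ge a$ and $w=\mathrm{Descend}(H_{z,\mathbf u})$. Then $\bar V\ge a+3\eta$ in each of the following cases.*

*(a) $\|w-z\|>1/4$, $z'$ is as in line 4, $V(z',\mathbf u')\ge a$, and $\theta=1/8$.*

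*(b) $f(w,\mathbf u')>f(w,\mathbf u)+r$ and $\theta=1/(5r)$.*

*Proof.* Let $p$ minimize $H_{z,\mathbf u}$. Fix $q$ and put $t=\|q-p\|$. Then $H_{z,\mathbf u}(q)\ge a+t^2/2$.

(a) Put $e=z'-z$ and $s=\|e\|=1/4$. Since $\|p-w\|\le\xi$, we have $\langle p-z,e\rangle\ge s^2-s\xi$. Therefore

$$H_{z,\mathbf u'}(q)=H_{z',\mathbf u'}(q)+2\langle q-z,e\rangle-s^2\ge a+s^2-2s\xi-2st .$$

Combining the two bounds and minimizing over $t$ gives

$$\bar V-a\ge\theta(s^2-2s\xi)-\frac{2\theta^2s^2}{1-\theta}>0.005 .$$

(b) The function $f(\cdot,\mathbf u')-f(\cdot,\mathbf u)$ is $2r$-Lipschitz. Hence

$$\bar H(q)\ge a+\frac{t^2}2+\theta(r-2r\xi-2rt)\ge a+\frac{1-2\xi}5-\frac2{25}>a+3\eta .\qquad∎$$

**Proof of Theorem 1.** Assume $N\ge5\kappa/\eta$, and consider one run with root anchor $z_0$. Put $a_0=B(z_0)-2$ if $r^2\le\Delta$, and $a_0=0$ otherwise. We claim that any table returned by $\mathrm{Raise}(z,k)$ satisfies

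$$V(z,\cdot)\ge a_0+k\eta . \tag{2}$$

For $k=0$, this follows from $V\ge0$ when $r^2>\Delta$. When $r^2\le\Delta$, it follows from $V(z,\mathbf b(z))\ge B(z)-1$ and the test in line 1.

For $k\ge1$, put $a=a_0+(k-1)\eta$ and argue by induction. A return in line 3 satisfies (2) by Lemma 1(a). In lines 4 and 5, Lemmas 2 and 3 give a value of at least

$$a+3\eta-\frac{\min\{r^2,a+3\eta\}}N-\frac{\xi^2}2 .$$

The minimum is at most $5\kappa$, because either $r^2=\kappa$, or $a_0=0$ and $a\le4\kappa$. The displayed value is therefore at least $a+\eta$, which proves (2).

Next, the outermost call cannot return. If $r^2\le\Delta$, Lemma 1(c) shows that every table has

$$V(z_0,\cdot)\le a_0+2+r^2+2\xi r<a_0+4\kappa .$$

Otherwise $z_0=0$, and $V(0,\cdot)\le\Delta<4\kappa$. Both bounds contradict (2) at $k=K$.

Each run thus ends in a restart or in line 6. A restart lowers $B(z_0)$ by more than one, while $B\ge0$ and $B(0)\le\Delta+1$. So there are at most $\Delta+2$ runs, and the last one halts. Its output has the two stated properties, by Lemma 1(a,b) and the failure of the tests in lines 3–5.

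It remains to count rounds. A run makes at most $2^{K+1}$ calls. Every anchor satisfies $\|z\|\le(\Delta+2)K/4=O(\Delta^2)$, and

$$\|\nabla_wf(z,\mathbf u)\|\le\sqrt{2\Delta}+\|z\| .$$

Gradient descent with condition number $3$ therefore completes each Descend in $O(\log(2\Delta))$ rounds. The total is $O(2^K\Delta\log(2\Delta))$, and each call to Raise invokes $\mathcal A$ at most once. Undoing the normalization proves the theorem. ∎

### S.2 Proof of the Lower Bound

We first construct a loss with constant smoothness and tolerance, and rescale it at the end. All constants, including those in $O(\cdot)$, are independent of $n,N,d,m$.

#### The tree function

Take a complete binary tree of depth $n\ge1$ with root $o$. The children of $v$ are $v0$ and $v1$. Each node has two real coordinates, $x_v$ and $y_v$.

Traverse the tree depth-first, visiting the left child first. List $x_v$ on entering $v$ and $y_v$ on leaving it. This orders the coordinates as $t_1,\dots,t_M$, where $t_1=x_o$, $t_M=y_o$ and $M=2(2^{n+1}-1)$. Write $v\prec v'$ if the traversal leaves $v$ before entering $v'$.

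Fix a smooth nondecreasing $\alpha:\mathbb R\to[0,1]$, with bounded first and second derivatives, such that $\alpha'\ge1/10$ on $[-1,3]$. Let $\phi,\chi,\psi$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[\tau,2\tau]$, $[1,2]$ and $[2,3]$, respectively, and are constant on either side. Put

$$\omega=100-(100-\beta)\psi .$$

The small constants $\tau$ and $\beta$ are fixed below. Define

$$Q=100\,\alpha(x_o)+\sum_{v\text{ internal}}\chi(x_v)\,\omega(y_v)\Big[\alpha(x_{v0})+1-\chi(y_{v0})\big(1-\alpha(x_{v1})\big)\Big].$$

The function $Q$ is nondecreasing in every $x$-coordinate and nonincreasing in every $y$-coordinate. Next define

$$\Gamma=\sum_vg_v\,\alpha(y_v),\qquad g_v=\phi(x_v)\Big(\iota_v+\frac1n\sum_{v':\,v\prec v'}\phi(x_{v'})\Big)+\sigma_v .$$

Here $\iota_v=1$ at a leaf and $\iota_v=\chi(y_{v1})$ at an internal node. If $v$ is a left child with sibling $v'$, then $\sigma_v=\phi(x_{v'})$. Otherwise $\sigma_v=0$.

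Set $F=-Q+\gamma\Gamma$, where $\gamma\in(0,1]$. Since each $g_v$ is nondecreasing in $y$,

$$\partial_{y_v}F\ge\gamma\,g_v\,\alpha'(y_v). \tag{3}$$

**Lemma 4 (chain property).** *On the open set where $t_j,\dots,t_M<\tau$, the function $F$ does not depend on $t_{j+1},\dots,t_M$.*

*Proof.* Below $\tau$, the functions $\phi,\chi,\psi$ vanish, so $F$ depends on such a coordinate only through $\alpha$.

The coefficients of $\alpha(x_{v0})$ and $\alpha(x_{v1})$ contain the factors $\chi(x_v)$ and $\chi(y_{v0})$, respectively. In both cases, the argument of $\chi$ is the preceding coordinate. Each summand of $g_v$ contains $\phi$ or $\chi$ evaluated either at the coordinate preceding $y_v$ or at a coordinate after $y_v$. Hence the coefficient of $\alpha(t_k)$ vanishes for every $k>j$. ∎

#### Choice of constants

Choose $C_0\ge\max\{1,\sup\alpha'\}$ so that the $x$-gradient of the $v$-summand of $Q$ has norm at most $C_0\omega(y_v)$. This constant depends only on $\alpha$ and $\chi$. Set

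$$\beta=\frac1{12C_0},\qquad\tau=\frac\beta{60},\qquad R=(5+700C_0)\sqrt n,\qquad C_1=\frac{8R^2}{\tau^2n}.$$

Consider a point at which $S=\{v:x_v>\tau\}$ has at most $C_1n$ elements. Apart from the root term, every term of $Q$ and $\Gamma$ contains a factor $\phi(x_v)$ or $\chi(x_v)$. Such a term vanishes with all its derivatives unless $v\in S$.

Nonzero derivatives therefore involve only the set $\hat S$ consisting of $S$, its children, its siblings and the root. This set depends only on $x$, and $|\hat S|\le5C_1n$.

Each coordinate occurs in $O(1)$ terms outside the double sum in $\Gamma$. Inside that sum, it occurs in $O(|S|)$ nonvanishing terms, each of weight $1/n$. Thus there is a constant $C_2$, independent of $\gamma$, such that at these points:

- all first partial derivatives of $Q$ and $\Gamma$ are at most $C_2$ in absolute value;
- $|F|\le C_2n$;
- the absolute row sums of $\nabla^2F$ are at most $C_2$.

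Choose the remaining constants, in this order, to satisfy

$$\gamma C_2\le\min\Big\{\frac\tau3,\frac1{\sqrt{2C_1}}\Big\},\qquad\mu=\frac\gamma{100},\qquad\epsilon_0=\min\Big\{\frac{\mu^2}4,\frac\beta{100},\frac\tau3\Big\},$$

$$0<\zeta\le\frac1{5C_1},\qquad10C_1C_2\zeta\le\min\Big\{\frac\mu2,\frac\tau3\Big\}.$$

#### The loss

Let $X$ and $Y$ have unit columns indexed by the nodes, in $\mathbb R^d$ and $\mathbb R^m$ respectively. Call the pair *incoherent* if distinct columns of each matrix have inner product at most $\zeta/n$ in absolute value. By Gershgorin's theorem, any submatrix with at most $5C_1n$ columns then has norm at most $\sqrt2$.

Let $\rho$ be a smooth radial $1$-Lipschitz map of $\mathbb R^d$ into the ball of radius $2R$. Choose it equal to the identity on the ball of radius $R$, with second derivative $O(1/R)$. Put $C_3=2C_2\sqrt{10C_1}$, and let $U$ be the ball of radius

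$$r_0\ge(C_3+2)\sqrt n/\mu . \tag{4}$$

Every example has the same loss,

$$\ell(w,u)=\tfrac12\|w\|^2+\tfrac\mu2\big(r_0^2-\|u\|^2\big)+C_2n+F\big(X^\top\rho(w),\,Y^\top u\big).$$

Suppose that $X,Y$ are incoherent, and let $x=X^\top\rho(w)$. Then $|S|\le C_1n$. Otherwise some $\lfloor C_1n\rfloor+1$ coordinates would have squares summing to more than $\tau^2C_1n=8R^2\ge2\|\rho(w)\|^2$, contrary to the submatrix bound.

The derivative bounds above thus hold for every $(w,u)$. In particular,

$$\|X\nabla_xF\|,\ \|Y\nabla_yF\|\le C_3\sqrt n .$$

By the chain rule, $\ell$ is $L_0$-smooth for a constant $L_0\ge1$ independent of $r_0$. Moreover,

$$\ell\ge0\ \text{ on }\mathbb R^d\times U,\qquad\ell(0,u)\le\tfrac\mu2r_0^2+2C_2n . \tag{5}$$

Finally, $\nabla_xF$ and $\nabla_yF$ each have $\ell_1$-norm at most $10C_1C_2n$. Incoherence gives

$$\|(X^\top X-I)\nabla_xF\|_\infty\le\frac\tau3,\qquad\|(Y^\top Y-I)\nabla_yF\|_\infty\le\frac\mu2 . \tag{6}$$

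#### Location of the KKT points

**Lemma 5.** *Let $X,Y$ be incoherent. At every $\epsilon_0$-KKT point, more than half of the examples satisfy $(Y^\top u^i)_o\ge2$.*

*Proof.* Put $x=X^\top\rho(w)$ and $y^i=Y^\top u^i$, and write $\mathbb E$ for the average over examples. Call $i$ *good* if its distance in Definition 1 is at most $\sqrt{\epsilon_0}$. By Markov's inequality, all but an $\epsilon_0$ fraction of the examples are good.

*Step 1: if $i$ is good and $g_v(x,y^i)\ge1$, then $y^i_v\ge3$.*

There is a $\lambda\ge0$, equal to zero unless $\|u^i\|=r_0$, such that

$$\|Y\nabla_yF-(\mu+\lambda)u^i\|\le\sqrt{\epsilon_0}.$$

It follows that $\mu\|u^i\|\le C_3\sqrt n+1<\mu r_0$, so $\lambda=0$. Take the inner product with column $v$ of $Y$. By (3) and (6),

$$\mu y^i_v\ge\gamma\alpha'(y^i_v)-\mu .$$

Hence $y^i_v\ge-1$. If also $y^i_v\le3$, then $3\mu\ge\gamma/10-\mu=9\mu$, a contradiction.

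*Step 2: $\|w\|<R$.*

Let $S_1=\{v:x_v>1\}$. The submatrix bound gives $|S_1|\le2\|w\|^2$. Call $v\in S_1$ *old* if $v\prec v'$ for at least $n$ nodes $v'\in S_1$.

At most $2n$ nodes of $S_1$ are not old. To see this when $|S_1|\ge n$, let $v^*$ be the first of the last $n$ nodes of $S_1$ to be entered. Every node of $S_1$ entered before $v^*$ is either old or an ancestor of $v^*$.

An old node has $g_v\ge1$. By Step 1, $\omega(y^i_v)=\beta$ for all good $i$, and so

$$\mathbb E\,\omega(y^i_v)\le\beta+100\epsilon_0\le2\beta .$$

Only the root term and the summands indexed by $S_1$ contribute to $\nabla_xQ$. Each $x$-coordinate occurs in at most two of them. Therefore

$$\|\mathbb E\nabla_xQ\|^2\le2C_0^2\big(100^2(2n+1)+4\beta^2|S_1|\big).$$

The vector $\nabla_x\Gamma$ is supported on $S$. Stationarity in $w$, the submatrix bound and the Lipschitz bound on $\rho$ now give

$$\|w\|\le\epsilon_0+\sqrt2\,\|\mathbb E\nabla_xQ\|+\gamma C_2\sqrt{2C_1n}\le(2+350C_0)\sqrt n+\tfrac12\|w\| .$$

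Thus $\|w\|<R$.

*Step 3: lower bounds on the model coordinates.*

By Step 2, $\rho$ is the identity near $w$. Define

$$\pi_o=100,\qquad\pi_{v0}=\chi(x_v)\,\mathbb E\,\omega(y^i_v),\qquad\pi_{v1}=\chi(x_v)\,\mathbb E\big[\omega(y^i_v)\chi(y^i_{v0})\big].$$

Then $\mathbb E\,\partial_{x_v}Q\ge\pi_v\alpha'(x_v)$ at every node. Take the inner product of $\nabla_wf$ with column $v$ of $X$. By (6),

$$x_v\ge\pi_v\alpha'(x_v)-\gamma C_2-\frac\tau3-\epsilon_0\ge\pi_v\alpha'(x_v)-\tau .$$

Hence $x_v\ge-1$, and then $x_v\ge\min\{2,\pi_v/10-\tau\}$. In particular,

$$\pi_v\ge25\ \Rightarrow\ x_v\ge2,\qquad\quad\pi_v\ge\beta/2\ \Rightarrow\ \phi(x_v)=1 . \tag{7}$$

*Step 4: descent through the tree.*

Say that $i$ *marks* $v$ if $i$ is good and $y^i_v\ge2$. Let $q_v$ be the fraction of examples that mark $v$. Call $v$ *open* if $x_v\ge2$ and $q_v\le1/2$.

No leaf is open. Indeed, at a leaf, $x_v\ge2$ gives $g_v\ge1$, so every good example marks $v$ by Step 1.

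Now let $v$ be an open internal node. At least a fraction $1/2-\epsilon_0\ge1/4$ of the examples are good and do not mark $v$. These examples have $\omega(y^i_v)=100$. Hence $\pi_{v0}\ge25$, and $x_{v0}\ge2$ by (7). If $q_{v0}\le1/2$, then $v0$ is open.

Suppose instead that $q_{v0}>1/2$. Since $\omega\ge\beta$, we get $\pi_{v1}\ge\beta/2$, and hence $g_{v0}\ge\phi(x_{v1})=1$. By Step 1, *every* good example marks $v0$. This improves the estimate to $\pi_{v1}\ge25$, so $x_{v1}\ge2$.

Furthermore, any example that marks $v1$ has $g_v\ge\phi(x_v)\chi(y^i_{v1})=1$, and therefore marks $v$. Thus $q_{v1}\le q_v\le1/2$, and $v1$ is open.

Every open node has an open child, and no leaf is open. So no node is open. The root has $x_o\ge2$ by (7), and it follows that $q_o>1/2$. ∎

#### Completion of the proof of Theorem 2

Set $r_0=\epsilon_0\sqrt\kappa/L_0$ and $n=\lfloor c_1\kappa\rfloor$. For a sufficiently small constant $c_1>0$ and all sufficiently large $\kappa$, we have $n\ge1$, condition (4) holds, and

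$$\frac{L_0}{\epsilon_0^2}\Big(\frac\mu2r_0^2+2C_2n\Big)\le\kappa .$$

Rescale so that $(L_0,\epsilon_0)$ become $(L,\epsilon)$. The radius becomes $\epsilon\sqrt\kappa/L=\min\{r,\sqrt{\Delta/L}\}$. By (5), the initial robust loss is at most $\kappa\epsilon^2/L\le\Delta$. Each incoherent pair therefore gives an instance of the required kind, and we may continue in the unscaled variables.

Draw all columns independently and uniformly from $\{\pm d^{-1/2}\}^d$ and $\{\pm m^{-1/2}\}^m$. Number them in the order of $t_1,\dots,t_M$. If $d,m\ge Cn^3$, Hoeffding's inequality and a union bound show that the pair is incoherent with probability at least $1/2$.

Consider an algorithm using at most $M-1$ rounds. Pad it to exactly $M-1$ rounds, and extend it arbitrarily to all possible answers. Regard its output pairs $(w,u^i)$ as the queries of round $M$.

Simulate the algorithm by answering round $j$ from the loss in which the arguments $t_{j+1},\dots,t_M$ of $F$ are set to zero. In this simulation, the queries of round $j$ are independent of columns $j,\dots,M$. Both $\|\rho(w)\|$ and $\|u\|$ are $O(\sqrt n)$. For each such query and each $k\ge j$, Hoeffding's inequality gives

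$$\Pr[t_k\ge\tau]\le\exp\big(-c_2\min\{d,m\}/n\big)$$

with an absolute constant $c_2>0$. There are at most $NM^2$ such events. If $d,m\ge Cn(n+\log N)$, then with probability at least $7/8$ none of them occurs.

In that case, Lemma 4 shows that the simulated and true losses agree on a neighborhood of every query. By induction on the rounds, the two executions coincide, even if all derivatives are returned. The output then has $y^i_o<\tau$ for every $i$. By Lemma 5, it is not an $\epsilon_0$-KKT point if $X,Y$ are incoherent.

Conditioned on incoherence, the success probability is thus at most $(1/8)/(1/2)=1/4$. Some fixed incoherent pair therefore has success probability at most $1/4$. Since $M-1\ge2^n\ge2^{c\kappa}$, the theorem follows. ∎
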